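# A Short Proof of the Sample Complexity of Distinguishing Cause from Effect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be dependent variables over a domain of size $k$. Acharya, Bhadane, Bhattacharyya, Kandasamy and Sun (2023) asked how many interventional samples are needed, given $m_1$ observational samples, to decide whether $X$ causes $Y$, $Y$ causes $X$, or the two are confounded. Their main theorem is a tight tradeoff for $m_1=O(k)$. We prove both sides of this tradeoff from first principles. The algorithm is a single loop analyzed by Chebyshev's inequality. It needs no external closeness tester, dyadic decomposition or amplification, and it makes fewer distinct interventions. The lower bound uses Bayes' rule and the chain rule for relative entropy in place of moment matching, and it covers adaptive algorithms. It also repairs the published argument, whose hard instance turns out to be easy when $m_1=\Theta(k)$.

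## 1 Introduction

A dependence between two variables does not reveal its origin. Every joint distribution of $(X,Y)$ can be produced by each of the structures
$$X\to Y,\qquad X\leftarrow Y,\qquad X\leftarrow U\to Y,$$
where $U$ is hidden. Experiments separate them, since forcing the value of one variable can change the other only if an arrow leads from the first to the second. Experiments are usually more expensive than observations, so one would like to know how far observations can replace them.

Acharya et al. (2023) formulated this question and identified the tradeoff. Their upper bound combines a high-confidence closeness tester with Levin's investment strategy. Their lower bound extends Valiant's wishful thinking theorem to four distributions. We give a proof that needs none of these results. Beyond elementary probability, it uses only the chain rule for relative entropy and Pinsker's inequality, $\mathrm{KL}(Q_0\|Q_1)\ge 2d_{\rm TV}(Q_0,Q_1)^2$.

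**Organization.** Sections 1.1–1.4 give the problem, the results, earlier work and the main ideas. Section 2 proves the upper bound and Section 3 the lower bound. Appendix A treats very large $m_1$, and Appendix B explains why a new hard instance is needed. The proof of the tradeoff uses neither appendix.

### 1.1 Problem formulation

We use the structural causal models (Pearl, 2009) considered by Acharya et al. (2023). Both variables take values in a set $\Sigma$ of size $k$. An *observational sample* is a draw from $P[X,Y]$. An *interventional sample* is a draw from $P_x[Y]=P[Y\mid do(X=x)]$ or from $P_y[X]=P[X\mid do(Y=y)]$, for a value that the algorithm may choose adaptively. The structure determines these distributions as follows, and symmetrically with $X$ and $Y$ exchanged.

- If $X\to Y$, then $P_x[Y]=P[Y\mid x]$ whenever $P[X=x]>0$, and $P_y[X]=P[X]$ for all $y$.
- In the other two structures, written $X\not\to Y$, we have $P_x[Y]=P[Y]$ for all $x$.

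**Definition 1** (Causal Structure Identification)**.** *Let*
$$\rho_{\rm TV}(X,Y)=d_{\rm TV}(P[X,Y],P[X]P[Y])=\mathrm E_{x\sim P[X]}\,d_{\rm TV}(P[Y\mid x],P[Y]),$$
*where $d_{\rm TV}(p,q)=\frac12\|p-q\|_1$. An algorithm solves $\mathrm{CSI}(k,\varepsilon)$ if it names the correct structure with probability at least $2/3$ whenever $\rho_{\rm TV}(X,Y)\ge\varepsilon$.*

We write $m_1$ and $m_2$ for the budgets of observational and interventional samples.

### 1.2 Our results

The theorems are numbered like their counterparts in Acharya et al. (2023). Theorems 1.1–1.3 make up the tradeoff.

**Zero observational samples.**

**Theorem 1.1.** *$\mathrm{CSI}(k,\varepsilon)$ can be solved with $m_1=0$ and $m_2=O(\max\{k^{2/3}/\varepsilon^{4/3},\sqrt k/\varepsilon^2\})$, using $O(1/\varepsilon)$ distinct interventions.*

**Sublinear observational samples.**

**Theorem 1.2.** *For every $m_1\ge1$, $\mathrm{CSI}(k,\varepsilon)$ can be solved with $m_2=O(\max\{k/(\sqrt{m_1}\varepsilon^2),\sqrt k/\varepsilon^2\})$, using $O(1/\varepsilon)$ distinct interventions.*

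The original versions of both theorems use $O(\varepsilon^{-1}\log^2(1/\varepsilon))$ distinct interventions. The better of the two sample bounds is optimal.

**Theorem 1.3.** *Let $k\ge4$ and $\varepsilon\le1/4$. Suppose that $m_1=O(k)$, or more generally that $m_1=O(k^{5/4}/\varepsilon)$. Every algorithm for $\mathrm{CSI}(k,\varepsilon)$, adaptive or not, has*
$$m_2=\Omega\left(\max\left\{\frac{\sqrt k}{\varepsilon^2},\ \min\left\{\frac{k^{2/3}}{\varepsilon^{4/3}},\frac{k}{\sqrt{m_1}\,\varepsilon^2}\right\}\right\}\right).$$
*In particular, if also $m_1=\Omega(k^{2/3}/\varepsilon^{4/3})$, then $m_2=\Omega(\max\{k/(\sqrt{m_1}\varepsilon^2),\sqrt k/\varepsilon^2\})$.*

The condition $\varepsilon\le1/4$ is implicit in the original, whose construction has probabilities proportional to $1-4\varepsilon$.

**Sufficient observational samples.** For completeness we also recover the sample complexity for very large $m_1$.

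**Theorem 1.4.** *If $m_1\ge Ck^2/\varepsilon^2$ for a large enough absolute constant $C$, then $\mathrm{CSI}(k,\varepsilon)$ can be solved with $m_2=O(1/\varepsilon^2)$, using one intervention on each variable.*

**Theorem 1.5.** *For $k\ge4$, $\varepsilon\le1/4$ and any $m_1$, solving $\mathrm{CSI}(k,\varepsilon)$ requires $m_2=\Omega(1/\varepsilon^2)$.*

### 1.3 Related Work

The problem, the rates and the plan of comparing distributions at randomly drawn values of $X$ are due to Acharya et al. (2023). So is the use of $P_y[X]$ as a substitute for $P[X]$. Jamshidi et al. (2025) carry this plan over to continuous variables, again through Levin's strategy. We know of no other proof of the discrete tradeoff.

Estimating an $\ell_2$ distance from collisions goes back to Batu et al. (2013). Optimal closeness testers were given by Chan et al. (2014), for unequal sample sizes by Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016), and for high confidence by Diakonikolas et al. (2021). Canonne and Sun (2022) simplified the high-confidence analysis. Our weights are the *flattening* of Diakonikolas and Kane, written as a change of norm, and the two estimates in (3) below are theirs.

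The shortest earlier route to the upper bound that we know has several layers: flatten, compare $\ell_2$ norms, call the tester of Chan et al., amplify it, and run it at each scale of Levin's strategy (Levin, 1985; Goldreich, 2014; Berman et al., 2014). Our Lemmas 1 and 2 replace everything after the flattening. Lemma 2 is a variant of Levin's idea. We have not seen it in this form, though it may be folklore.

The hard instance has familiar ingredients. Paired perturbations are due to Paninski (2008). Heavy elements that mask collisions appear in Batu et al. (2013), Valiant (2011) and Bhattacharya and Valiant (2015). Diakonikolas and Kane (2016) combine heavy elements with independently perturbed cells in their information-theoretic lower bound for independence testing. Chain-rule proofs of testing lower bounds appear in Diakonikolas et al. (2019) and Bubeck et al. (2020). What we add is a pointwise posterior bound, Lemma 3, which lets the chain rule handle heavy elements and adaptivity together. It removes the need for Poissonization, fingerprints, moment sums and the approximation theorem of Roos (1999).

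### 1.4 Our technique

**The algorithm.** If $X\to Y$, then $P_x[Y]$ is at distance $\Omega(\varepsilon)$ on average from any fixed distribution. This may be due to a few values of $x$ at large distance or to many at small distance. To cover every case, we draw $x_1,x_2,\dots$ and test $x_i$ at distance proportional to $i\varepsilon$. By the tail-sum formula for the mean, some $x_i$ is likely to reach its threshold.

Later tests are easier, so the $i$-th receives only a share of order $i^{-4/3}$ of the samples. Chebyshev's inequality then bounds its false alarm probability by a small multiple of $i^{-4/3}$. The same convergent series thus controls both the cost and the error.

**Lower bound construction.** Each sample consists of a cell of a table and a sign. An intervention chooses the row, while the column is random. Interventional signs are fair in the confounded model. In the causal model they have a hidden bias in each cell of a *light* column, and no bias in a *heavy* column.

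A sign can be predicted only if its cell has been seen before. But then its column has appeared twice, and such a column is probably heavy. Lemma 3 quantifies these two statements, and the chain rule adds up the result.

## 2 Sublinear Observational Samples: Algorithm

Throughout, let
$$g(K)=\frac{k}{\varepsilon^2\sqrt K}.$$
For weights $w\in(0,1]^\Sigma$, write $\|f\|_w^2=\sum_yw_yf_y^2$. Given distributions $p,q$ on $\Sigma$, let $V$ be the empirical distribution of $s$ samples from $q$ minus that of $s$ samples from $p$. Let $V'$ be an independent copy of $V$, and put
$$Z_s(p,q)=\sum_yw_yV_yV'_y .$$

**Lemma 1.** *Let $\theta>0$, $\beta=(2\|p\|_w+\theta)/(s\theta^2)$ and $Z=Z_s(p,q)$.*

1. *If $q=p$, then $\Pr[Z\ge\theta^2/2]\le4\beta^2$.*
2. *If $\|q-p\|_w\ge\theta$, then $\Pr[Z<\theta^2/2]\le4\beta^2+8\beta$.*

*Proof.* Let $d=q-p$, $D=\|d\|_w^2=\mathrm EZ$, $v=(p+q)/s$ and $\gamma=\|v\|_w$. Since the samples are independent, $\mathrm{Var}(\sum_yf_yV_y)\le\sum_yf_y^2v_y$ for every vector $f$. In particular $\mathrm EV_y^2\le d_y^2+v_y$. Hence
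$$\mathrm{Var}\,Z=\mathrm E\,\mathrm{Var}(Z\mid V')+\mathrm{Var}\,\mathrm E[Z\mid V']\le\sum_yw_y^2v_y(d_y^2+v_y)+\sum_yw_y^2d_y^2v_y\le\gamma^2+2\gamma D,\tag{1}$$
where we used $w_y\le1$ and $w_yv_y\le\gamma$. The triangle inequality gives $\gamma\le(2\|p\|_w+\sqrt D)/s$. So $\gamma\le\beta\theta^2$ when $D=0$, and $\gamma\le\beta D$ when $D\ge\theta^2$. Apply Chebyshev's inequality with deviation $\theta^2/2$ in the first case and $D/2$ in the second. □

**Lemma 2.** *Let $\Delta_1,\Delta_2,\dots$ be i.i.d. in $[0,2]$ with mean at least $\varepsilon$. With probability at least $1-e^{-3}$, some $i\le8/\varepsilon$ satisfies $\Delta_i\ge i\varepsilon/4$.*

*Proof.* The events are independent, and
$$\sum_{1\le i\le8/\varepsilon}\Pr[\Delta_i\ge i\varepsilon/4]=\mathrm E\lfloor4\Delta_1/\varepsilon\rfloor\ge3.$$
So the probability that none occurs is at most $e^{-3}$. □

Fix any $x_0,y_0\in\Sigma$. The following test uses a *reference distribution* $p$, which may be either $P[Y]$ or $P_{x_0}[Y]$.

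> **Algorithm 1** (test for $X\to Y$)
>
> **Input:** an integer $1\le K\le k$ and a reference distribution $p$.
>
> 1. Draw $K$ samples from $p$. If $y$ occurs $N_y$ times, set $w_y=1/(1+N_y)$.
> 2. For $i=1,\dots,\lfloor8/\varepsilon\rfloor$:
>    - Set $s_i=\lceil10^5g(K)\,i^{-4/3}\rceil$ and $\theta_i=i\varepsilon/\sqrt{32k}$.
>    - Draw $x_i\sim P_{y_0}[X]$.
>    - Using fresh samples, compute $Z_{s_i}(p,P_{x_i}[Y])$. If it is at least $\theta_i^2/2$, **return** $X\to Y$.
> 3. **Return** $X\not\to Y$.

**Proposition 1.** *If $\rho_{\rm TV}(X,Y)\ge\varepsilon$, Algorithm 1 errs with probability less than $1/6$. It draws at most $K+10^6g(K)$ samples from $p$ and $O(g(K))$ other samples, all of the latter interventional. It makes $O(1/\varepsilon)$ distinct interventions.*

*Proof.* **Sample complexity.** The counts follow from $\sum_ii^{-4/3}\le4$ and $1/\varepsilon\le g(K)$.

**Error analysis.** For $N\sim\mathrm{Bin}(K,r)$ with $r>0$,
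$$\mathrm E\frac1{1+N}=\int_0^1(1-r+ru)^K\,du\le\frac1{Kr}.\tag{2}$$
Also $\sum_y1/w_y=k+K\le2k$. By (2) and by Cauchy–Schwarz, respectively,
$$\mathrm E\|p\|_w^2\le\frac1K,\qquad\|f\|_w\ge\frac{\|f\|_1}{\sqrt{2k}}\quad\text{for all }f.\tag{3}$$
By Markov's inequality, $\|p\|_w\le5/\sqrt K$ except with probability $1/25$. Fix such weights. Since $\theta_i\le2/\sqrt K$, the parameter of Lemma 1 in round $i$ satisfies
$$\beta_i\le\frac{12}{\sqrt K\,s_i\theta_i^2}=\frac{384\,g(K)}{s_i\,i^2}\le\frac{i^{-2/3}}{250}.$$

If $X\not\to Y$, then $P_{x_i}[Y]=p$ for every $i$. The probability of a wrong answer is then at most $\sum_i4\beta_i^2<1/20$.

If $X\to Y$, then the $x_i$ are i.i.d. from $P[X]$. Let $\Delta_i=\|P_{x_i}[Y]-p\|_1$. Convexity gives $\|P[Y]-p\|_1\le\mathrm E\Delta_i$, so
$$2\varepsilon\le\mathrm E\|P[Y\mid x_i]-P[Y]\|_1\le2\,\mathrm E\Delta_i .$$
Regard all the $x_i$ as drawn in advance. By Lemma 2 and (3), some round has $\|P_{x_i}[Y]-p\|_w\ge\theta_i$, except with probability $e^{-3}<1/20$. The first such round misses its threshold with probability at most $4\beta_i^2+8\beta_i<1/20$.

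In either case the total error is at most $1/25+1/20+1/20<1/6$. □

*Proof of Theorems 1.1 and 1.2.* Run Algorithm 1 for $X\to Y$, and its mirror image for $Y\to X$. Output an arrow if one is found, and the confounded structure otherwise. By a union bound the answer is right with probability at least $2/3$, even if the two runs share their observational samples. It remains to choose $K$ and $p$.

For Theorem 1.1, take $K=\min\{k,\lceil k^{2/3}/\varepsilon^{4/3}\rceil\}$ and $p=P_{x_0}[Y]$. The cost is $m_2=O(K+g(K))$, which is the stated bound.

For Theorem 1.2, take $K=\min\{k,\lceil m_1/2\rceil\}$, so that the stated bound is $O(g(K))$. If $m_1\ge K+10^6g(K)$, use $p=P[Y]$ and sample it observationally. Otherwise $2K-1\le m_1<K+10^6g(K)$. Then $K=O(g(K))$, and we can afford $p=P_{x_0}[Y]$. □

## 3 Sublinear Observational Samples: Hardness

Fix an algorithm that solves $\mathrm{CSI}(k,\varepsilon)$, where $k\ge4$ and $\varepsilon\le1/4$. Observations alone cannot identify the structure, so $m_2\ge1$. Set
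$$n=\lfloor k/4\rfloor,\qquad T=m_1+m_2,\qquad h=\min\{2T,n\},\qquad\eta=8\varepsilon/3\le2/3 .$$

**Construction.** Take a table with $n$ rows and $n+h$ columns. Choose a uniformly random set $H$ of $h$ *heavy* columns, and call the others *light*.

- In a heavy column $j$, put $p_j=1/(4h)$ and $z_{ij}=0$ for all $i$.
- In a light column $j$, put $p_j=3/(4n)$ and let the $z_{ij}$ be independent uniform signs.

The variable $X=(i,a)$ is a row with a sign, and $Y=(j,b)$ is a column with a sign. Each has at most $k$ values, which we identify with symbols of $\Sigma$. Given $(H,z)$, their joint law is
$$P[X=(i,a),\,Y=(j,b)]=\frac1{2n}\cdot p_j\cdot\frac{1+\eta z_{ij}ab}2 .$$
The marginals are $1/(2n)$ and $p_j/2$. Therefore $\rho_{\rm TV}(X,Y)=\frac12\cdot\frac34\cdot\eta=\varepsilon$ for every $(H,z)$.

Model 0 realizes this law with the confounder $U=(X,Y)$. Model 1 realizes it as $X\to Y$, with a mechanism that treats any unused symbol of $\Sigma$ like $x=(1,+1)$.

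**Transcripts.** Averaged over $(H,z)$, the algorithm distinguishes the two models with advantage at least $1/3$. An intervention on $Y$ returns a uniform pair $(i,a)$ in both models, so the algorithm can simulate it unaided. We may therefore assume that it reads $m_1$ observations and then takes exactly $m_2$ samples under interventions of the form $do(X=(i,a))$. By fixing its coins, we may also assume that it is deterministic.

Write $W_t=(i_t,a_t,j_t,b_t)$ for the $t$-th sample, and call $(i_t,j_t)$ its *cell* and $\sigma_t=a_tb_t$ its *sign*. Let $J=(j_1,\dots,j_T)$. Let $Q_0,Q_1$ be the laws of $(W_1,\dots,W_T)$ in the two models, averaged over $(H,z)$, and let $\mathrm E_0,\mathrm E_1$ denote expectations in these models. By Pinsker's inequality, $\mathrm{KL}(Q_0\|Q_1)\ge2/9$.

For $t>m_1$, any value of $(J,W_{<t})$ that is consistent with the algorithm has, in Model 1 and given $(H,z)$, the probability
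$$(2n)^{-m_1}\prod_{u\le T}p_{j_u}\prod_{u<t}\frac{1+\eta z_{i_uj_u}\sigma_u}2 .\tag{4}$$
In Model 0, the factors of the last product with $u>m_1$ are replaced by $1/2$.

### 3.1 Predicting the next sign

Fix $t>m_1$. The pair $(J,W_{<t})$ determines $i_t$, $a_t$ and $j_t$. Given this pair, $\sigma_t$ is fair in Model 0, while in Model 1 its mean is
$$\mu_t=\eta\,\mathrm E_1[z_{i_tj_t}\mid J,W_{<t}].$$
Let $S_t$ be the sum of the signs of the earlier samples in the cell $(i_t,j_t)$.

**Lemma 3.** *For every possible $(J,W_{<t})$, we have $|\mu_t|\le50\,(h/n)\,\eta^2|S_t|$.*

*Proof.* We work in Model 1 and write $(i,j)=(i_t,j_t)$. If $j$ is heavy, then $z_{ij}=0$. Given that $j$ is light, (4) shows that the posterior odds of $z_{ij}=1$ against $z_{ij}=-1$ are $\big(\frac{1+\eta}{1-\eta}\big)^{S_t}$. The posterior mean of $z_{ij}$ is then $\tanh(S_t\operatorname{artanh}\eta)$. Its absolute value is at most $\eta|S_t|$, because $S_t$ is an integer and $\tanh$ is subadditive on $[0,\infty)$. Thus
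$$|\mu_t|\le\eta^2|S_t|\cdot\Pr[j\text{ light}\mid J,W_{<t}].$$
We are done if $S_t=0$ or $50h\ge n$. Otherwise $j$ occurs $N\ge2$ times in $J$, and $h=2T$.

Condition also on the types, heavy or light, of the other columns occurring in $J$. At most $T$ of them are heavy, so the prior odds that $j$ is light are at most $n/(h-T)=2n/h$. The likelihood (4), averaged over $z$, is a product over the columns in $J$. Changing $j$ from heavy to light affects only the factor of column $j$, and multiplies it by at most
$$\Big(\frac{3h}n(1+\eta)\Big)^N\le\Big(\frac{5h}n\Big)^2 .$$
By Bayes' rule, the posterior odds that $j$ is light are at most $(2n/h)(5h/n)^2=50h/n$, and hence so is the posterior probability. Averaging over the other types finishes the proof. □

**Lemma 4.** *Let $R$ be the largest number of observational samples in one row. Then $\mathrm E_0S_t^2\le2(m_2+\mathrm ER^2)/h$.*

*Proof.* Let $O_{ij}$ and $I_{ij}$ be the sums of the observational and of the interventional signs in cell $(i,j)$ before time $t$. Given $(H,z,W_{<t})$, the row $i_t$ is fixed and $j_t$ has law $p$, with every $p_j\le1/h$. Hence
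$$\mathrm E_0S_t^2\le\frac2h\,\mathrm E_0\sum_j\big(O_{i_tj}^2+I_{i_tj}^2\big)\le\frac2h\Big(\mathrm ER^2+\mathrm E_0\sum_{i,j}I_{ij}^2\Big).$$
In Model 0, each interventional sample adds a fresh fair sign to one $I_{ij}$. This raises the expectation of $\sum_{i,j}I_{ij}^2$ by exactly one. □

### 3.2 Lower Bound

*Proof of Theorems 1.3 and 1.5.* By (4), the pair $(J,W_{\le m_1})$ has the same law in both models. Apply the chain rule, exposing this pair first and then $\sigma_{m_1+1},\dots,\sigma_T$ in order. Since $|\mu_t|\le\eta\le2/3$,
$$\frac29\le\mathrm{KL}(Q_0\|Q_1)=\sum_{t>m_1}\mathrm E_0\Big[\frac12\ln\frac1{1-\mu_t^2}\Big]\le\sum_{t>m_1}\mathrm E_0\,\mu_t^2 .\tag{5}$$
The right side is at most $m_2\eta^2$, which proves Theorem 1.5.

Now let $m_1=O(k^{5/4}/\varepsilon)$. The number $B$ of observations in a given row is $\mathrm{Bin}(m_1,1/n)$, so $\mathrm E2^B\le e^{m_1/n}$ and $\Pr[R\ge r]\le ne^{m_1/n}2^{-r}$. Consequently
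$$\mathrm ER^2=O\big((m_1/n+\log k)^2\big)=O(\sqrt k/\varepsilon^2)=O(g(h)).$$
Substituting Lemmas 3 and 4 into (5) gives
$$\frac29\le\frac{5000\,\eta^4h}{n^2}\,m_2\,(m_2+\mathrm ER^2)=O\left(\frac{m_2}{g(h)}\Big(\frac{m_2}{g(h)}+1\Big)\right).$$
Therefore $m_2=\Omega(g(h))=\Omega\big(k/(\varepsilon^2\sqrt h)\big)$.

Since $h\le k$, we get $m_2=\Omega(\sqrt k/\varepsilon^2)$. If $m_2\le m_1$, then $h\le4m_1$, and so $m_2=\Omega(k/(\sqrt{m_1}\varepsilon^2))$. If $m_2>m_1$, then $h\le4m_2$, and so $m_2^{3/2}=\Omega(k/\varepsilon^2)$, that is, $m_2=\Omega(k^{2/3}/\varepsilon^{4/3})$. □

## 4 Discussion

The same function $g$ governs both halves of the proof. In the algorithm, $K$ samples discount the symbols of mass above roughly $1/K$, after which $O(g(K))$ samples suffice. In the hard instance, $h$ heavy columns are too many to locate, and $\Omega(g(h))$ samples are necessary.

Theorems 1.2 and 1.3 also show that the complexity stays at $\Theta(\sqrt k/\varepsilon^2)$ for $k\le m_1\le k^{5/4}/\varepsilon$. This covers part of the superlinear regime that Acharya et al. (2023) left open. We do not determine the complexity between $k^{5/4}/\varepsilon$ and $k^2/\varepsilon^2$.

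## A Sufficient Observational Samples

As in Acharya et al. (2023), we use the observations to select one value $x$ and one event to test.

*Proof of Theorem 1.4.* It suffices to test $X\to Y$ with error at most $1/6$. Let $n_x$ be the number of observations with $X=x$, and put $r_x=2\sqrt{k/(1+n_x)}$. Let $\widehat P$ denote empirical distributions, with $\widehat P[Y\mid x]$ arbitrary if $n_x=0$.

We may assume $k\ge2$. Apply Hoeffding's inequality and a union bound over the subsets of $\Sigma$. Except with probability $(k+1)2^ke^{-4k}<1/20$, for every $x$ both $\widehat P[Y\mid x]$ and $\widehat P[Y]$ are within total variation distance $r_x$ of their true values.

By (2), $\mathrm E\sum_xP[x]r_x^2\le4k^2/m_1$. For large $C$, Markov's inequality and Cauchy–Schwarz give $\sum_xP[x]r_x\le\varepsilon/8$, except with probability $1/20$.

Suppose both events hold, and let $\hat\tau_x=d_{\rm TV}(\widehat P[Y\mid x],\widehat P[Y])$. Then
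$$\sum_xP[x](\hat\tau_x-2r_x)\ge\varepsilon-4\sum_xP[x]r_x\ge\varepsilon/2 .$$
Choose $x$ to maximize $\hat\tau_x-2r_x$. The maximum is at least $\varepsilon/2$, which forces $n_x>0$. Choose $A\subseteq\Sigma$ with $\widehat P[Y\in A\mid x]-\widehat P[Y\in A]=\hat\tau_x$, and put $\alpha=\widehat P[Y\in A]+r_x$. Then
$$P[Y\in A]\le\alpha,\qquad P[Y\in A\mid x]\ge\alpha+\varepsilon/2 .$$
Comparing the frequency of $A$ in $O(1/\varepsilon^2)$ samples from $P_x[Y]$ with $\alpha+\varepsilon/4$ decides whether $X\to Y$, with error at most $1/20$. □

## B Why a New Hard Instance Is Needed

In Section 3.2 of Acharya et al. (2023), $X$ is a fair bit, and the conditional laws of $Y$ are $q=p+d$ and $q^-=p-d$. When $m_1=\Theta(k)$, their parameters give $\max_yp_y=O(1/k)$ and $\|d\|_2^2=\Theta(\varepsilon^2/k)$. We show that the causal and confounded versions of this instance are then easy to tell apart.

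Let $e_y$ be the indicator vector of $y$, and let $V$ be the average of $(-1)^Xe_Y$ over the observations. Let $V'$ be the same average over $m_2$ interventional samples, each with $X$ set by a fresh fair coin. Then $\sum_yV_yV'_y$ has mean $\|d\|_2^2$ if $X\to Y$, and mean $0$ under confounding. In both cases the computation in (1) bounds its variance by
$$\sum_y\left(\frac{p_y^2}{m_1m_2}+p_yd_y^2\Big(\frac1{m_1}+\frac1{m_2}\Big)\right)=\|d\|_2^4\cdot O\Big(\frac1{\varepsilon^4m_2}+\frac1{\varepsilon^2k}\Big).$$
For fixed $\varepsilon$ and large $k$, a constant number of interventional samples therefore suffices. So this instance cannot give the bound $\Omega(\sqrt k)$.

The slip is in the last display of their Appendix C. Collecting powers there gives $\sqrt{m_1}/k$ the exponent $(t+u)/2-1$, where $(t+u)/2+1$ is printed, so the terms with $t+u=1$ need not be small. Their theorem is nevertheless true, as Section 3 shows. Our instance spreads $X$ over $\Theta(k)$ rows with independent perturbations, so the observations reveal little about any row that the algorithm might choose.
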